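# Rehearsing the Planner: Learning PDDL Domains with Unrestricted Conditional Effects from Polynomially Many Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned action model is safe if every plan it allows behaves as predicted. Mordoch, Scala, Stern and Juba proved that, with conditional effects, this guarantee costs a number of demonstrations exponential in the antecedent size $n$. We show that the exponential cost disappears when the guarantee concerns the plan that is executed. Fix any planner, even an adversarial one, and a tolerated failure probability $\eta>0$. Our learner calls the planner on practice problems and executes nothing. With the model it returns, the planner's output fails with probability at most $\eta$, whatever demonstrations were given. For domains describable in $B$ bits and plans of length $L$, it covers a $1-\epsilon$ fraction of problems after $O(BL/(\epsilon\eta))$ demonstrations. Antecedents may be long, disjunctive or quantified, and a similar bound holds for numeric domains. We prove a matching lower bound for conjunctive antecedents. The learner runs in polynomial time with a SAT oracle. For conjunctive antecedents over a set $F$ of fluents, a second learner needs no oracle and runs in time $\exp(\tilde O(\min\{n^{1/2},|F|^{1/3}\}))$. Lowering either exponent would improve the Klivans–Servedio bounds for learning DNF.

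## 1 Introduction

Writing an action model by hand is difficult, so one would like to learn it from demonstrated plans. Accuracy on the demonstrations is not enough. A planner searches the whole model, and it may choose a plan precisely because the model is wrong about it. Safe action model learning (Stern and Juba 2017) prevents this by allowing only transitions that are certain to be correct.

Mordoch et al. (2024) brought this approach to conditional effects. Their algorithm, Conditional-SAM, assumes that antecedents have at most $n$ literals and that there are no disjunctive antecedents. They also proved that every safe learner needs $\Omega(|A||F|(|F|/3n)^n/\epsilon)$ demonstrations, where $A$ is the set of actions. They left scalability, unbounded disjunctive antecedents and numeric conditions for future work. Under exact safety, their lower bound already rules out a polynomial solution.

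Exact safety protects every plan, although only one is executed. We therefore ask whether a model can be made safe *for the planner that will use it*, except with a prescribed probability $\eta$. There are two difficulties. The learner never finds out whether a proposed plan would have worked. Moreover, the planner reacts to the model, so forbidding one doubtful plan only sends it to another.

The answer is yes, provided the learner may *rehearse*, that is, run the planner without executing its output.

1. **Polynomial sample complexity.** For every finite class $\mathcal H$ of action models, $\lceil\frac{7L}{\epsilon\eta}\ln\frac{|\mathcal H|}{\delta}\rceil$ demonstrations suffice with confidence $1-\delta$ (Theorems 1 and 3). This covers lifted ADL domains with no restriction on the form of their effects. Theorem 7 covers numeric domains.
2. **Optimality.** For the class of Mordoch et al., with $n\ge2\log_2(L/\eta)$ and mild side conditions, the sample complexity at constant confidence is
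$$\Theta\!\left(\frac{|A|\,|F|\,n\log(2|F|/n)\,L}{\epsilon\,\eta}\right)$$
(Theorem 4). Auxiliary fluents remove exactly the factor $L$ (Theorem 8). Without rehearsals the cost remains exponential in $n$, even though failures are tolerated (Corollary 1).
3. **Running time.** Polynomial time suffices with a SAT oracle (Theorem 2). Without one, conjunctive antecedents of unbounded size can be learned in time $\exp(\tilde O(|F|^{1/3}))$ (Theorem 5). The problem is at least as hard as PAC learning DNF (Theorem 6).

## 2 Preliminaries

An *action model* $M$ is a partial function that maps a state $s$ and an action $a\in A$ to a successor $M(s,a)$. Until Section 6, a state is a truth assignment to a finite set $F$ of fluents, viewed as a set of literals.

We fix a horizon $L$. A *trajectory* is a sequence $z=\langle s_0,a_1,s_1,\dots,a_j,s_j\rangle$ with $0\le j\le L$. A model *admits* a transition $\langle s,a,s'\rangle$ if $M(s,a)=s'$, and it admits a trajectory if it admits all its transitions. Otherwise it *rejects* it. A trajectory is *real* if the real model $M^*$ admits it. A *problem* consists of an initial state and a goal. A *solution* is a trajectory from the initial state to a state that satisfies the goal.

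In ADL, an action has a precondition and effects $(c,l)$, each making the literal $l$ true when the antecedent $c$ holds. Preconditions and antecedents may be arbitrary formulas. Let $\mathcal C_n$ be the class studied by Mordoch et al. Its preconditions are conjunctions, its antecedents are conjunctions of at most $n$ literals, each action has at most one effect per literal, and effects do not conflict. An action has at most $3^{|F|}+1$ possible preconditions and at most $1+(2e|F|/n)^n$ options per literal. Hence
$$\ln|\mathcal C_n|=O(\Lambda),\qquad \Lambda:=|A|\,|F|\,n\log_2(2|F|/n).$$

### Problem Definition and Assumptions

The learner knows a class $\mathcal H$ that contains $M^*$. It receives $m$ independent *demonstrations* from an unknown distribution $\mathcal D$. Each is a problem together with a real solution. A model is *consistent* if it admits all demonstrated trajectories.

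At deployment, problems come from an unknown distribution $\mathcal Q$, which need not be related to $\mathcal D$. A *planner* is a fixed, possibly randomized, map. Given a model $N$ and a problem, it returns a solution admitted by $N$, or nothing. It may know $M^*$ and seek out the errors of $N$.

In a *rehearsal*, the learner submits a model $N$. A fresh problem is drawn from $\mathcal Q$, and the learner sees the problem and the planner's output. It is not told whether that output is real. After finitely many rehearsals the learner returns an action model, which need not belong to $\mathcal H$.

**Definition 1 (Safety for the planner).** A learner is *$\eta$-safe* if the following holds for every $M^*\in\mathcal H$, every $\mathcal D$ and $\mathcal Q$, and every planner. On the learned model and a fresh problem from $\mathcal Q$, the planner returns a trajectory that is not real with probability at most $\eta$. The probability covers both learning and deployment.

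**Definition 2 (Approximate completeness).** A model *covers* a problem if it admits a real solution. A learner is *$(\epsilon,\delta)$-complete* if, in every such setting, with probability at least $1-\delta$ its output covers a $1-\epsilon$ fraction of the problems of $\mathcal D$.

Throughout, $0<\epsilon,\delta,\eta<1$. If $\mathcal Q$ is the problem distribution of $\mathcal D$ and the planner finds a solution whenever one exists, the agent reaches its goal with probability at least $1-\epsilon-\delta-\eta$.

Our algorithms satisfy more than these definitions require. They are $\eta$-safe for *every fixed set* of demonstrations, including the empty set. As with exact safety, scarce data reduces only coverage. They also admit the demonstrator's own solution for a $1-\epsilon$ fraction of problems.

## 3 Approach

Consistent models vote on each transition. After a rehearsal, we give more weight to the models under which the returned plan would have failed. Let $V$ be a finite set of consistent models, let $M_0$ be a consistent model, and put $\theta=\eta/(6L)$.

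**Definition 3 (Voted model).** For weights $w$ on $V$, the model $N_w$ admits a transition if $M_0$ admits it and the models that reject it carry at most a $\theta$ fraction of the total weight.

Thus $N_w$ has the effects of $M_0$ and stronger preconditions.

### The Rehearsal Algorithm

> **Algorithm 1**
>
> 1. Let $V$ be the set of consistent models in $\mathcal H$, and pick $M_0\in V$. Set all weights to 1 and $T=\lceil4\log_2(2|V|)/\eta\rceil$.
> 2. For $t=1,\dots,T$, rehearse $N_t:=N_w$. If a trajectory is returned, double the weight of every model in $V$ that rejects it.
> 3. Return $N_t$ for a uniformly random $t\in\{1,\dots,T\}$.

Any upper bound on $|V|$ may be used to set $T$.

**Example 1.** A goal can be reached by a million undemonstrated one-step routes. Each consistent model places a harmful effect on a different route. Exact safety must close them all. Algorithm 1 raises the weight against the planner's favorite route until that route closes and the planner moves on. Fewer than $1/\theta$ routes are closed at any time. Yet, by Lemma 2 below, no route is taken in more than an $\eta$ fraction of the rounds.

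**Lemma 1.** Suppose a learner rehearses $N_1,\dots,N_T$ and returns one of them uniformly at random. Its failure probability equals the expected fraction of these rehearsals that return a trajectory that is not real.

*Proof.* Given $N_t$, the problem and the planner's output in round $t$ have the same distribution as in a deployment of $N_t$. Average over $t$. ∎

**Lemma 2.** Suppose each returned trajectory is rejected by at most an $\eta/3$ fraction of the current weight. Then every $M\in V$ rejects at most $\frac34\eta T$ of the returned trajectories.

*Proof.* The total weight grows by a factor of at most $1+\eta/3$ per round. A model that rejects $f$ trajectories ends with weight $2^f$, so $2^f\le|V|(1+\eta/3)^T$. Hence
$$f\le\log_2|V|+\frac{\eta T}{3\ln2}\le\frac{\eta T}{4}+\frac{\eta T}{2}.\qquad∎$$

**Theorem 1.** For every finite $\mathcal H$ and every set of demonstrations, Algorithm 1 is $\eta$-safe.

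*Proof.* A returned trajectory has at most $L$ transitions, so at most an $L\theta=\eta/6$ fraction of the weight rejects it. The real model is consistent and therefore lies in $V$. Apply Lemma 2 to $M^*$, and then Lemma 1. ∎

## 4 Theoretical Analysis

We bound the running time and the sample complexity, and then show that the latter is optimal.

Although $V$ may be exponentially large, a small committee drawn from it can do the voting. We use two known facts. First, a uniformly random witness of an NP relation can be generated in expected polynomial time with a SAT oracle (Bellare, Goldreich and Petrank 2000). Second, linear threshold tests with binary integer weights have efficiently constructible Boolean formulas of polynomial size (Wegener 1987).

**Theorem 2.** Let the models of $\mathcal H$ have $B$-bit codes that can be recognized and translated to propositional ADL in polynomial time. A variant of Algorithm 1 is $\eta$-safe, makes $O(B/\eta)$ rehearsals, and runs in expected time $\mathrm{poly}(B,|F|,|A|,L,m,1/\eta)$ with a SAT oracle. It returns an ADL domain of polynomial size.

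*Proof.* Treat different codes as different models, and set $T$ using $|V|\le2^B$. The weight $w(M)\le2^T$ is computable from the earlier rehearsals. The pairs $(M,i)$ with $M$ consistent and $1\le i\le w(M)$ are therefore the witnesses of an NP relation. So we can find $M_0$ and sample models in proportion to $w$.

In each round, draw
$$c=\left\lceil\frac4\theta\ln\frac{4T|A|2^{|F|}}{\eta}\right\rceil$$
models independently in this way. Build $N_t$ by Definition 3, giving one vote to each draw. Update $w$ as before.

Consider a transition rejected by more than a $2\theta$ fraction of $w$. By the Chernoff bound, it passes the vote with probability at most $e^{-c\theta/4}$. The model $M_0$ has at most $|A|2^{|F|}$ transitions. So, except with probability $\eta/4$, no such transition passes in any round. In that case Lemma 2 applies, since $2L\theta=\eta/3$. By Lemma 1, the failure probability is at most $\eta/4+3\eta/4$.

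In an ADL model, the next value of a fluent is a polynomial-size formula of the current state. The same is then true of the condition that a given committee member rejects the transition of $M_0$. We add to each precondition of $M_0$ the requirement that at most $\theta c$ of these conditions hold. ∎

**Theorem 3.** Algorithm 1 and its variant are $(\epsilon,\delta)$-complete when
$$m\ge\frac{7L}{\epsilon\eta}\ln\frac{|\mathcal H|}{\delta}.$$

The planner influences the weights, so the proof must hold for all weights at once.

*Proof.* Put $\xi=\epsilon\eta/(7L)$. A model that rejects more than a $\xi$ fraction of the trajectories of $\mathcal D$ is consistent with probability at most $e^{-\xi m}\le\delta/|\mathcal H|$. So with probability at least $1-\delta$, every consistent model rejects at most a $\xi$ fraction.

Assume this, and take any weights $w$ on consistent models. If $N_w$ rejects a trajectory, then either $M_0$ rejects it or more than a $\theta$ fraction of the weight does. The expected rejecting fraction is at most $\xi$. By Markov's inequality, $N_w$ rejects a fresh demonstration with probability at most $\xi+\xi/\theta\le\epsilon$. ∎

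For $\mathcal C_n$ and constant $\delta$, this is $O(\Lambda L/(\epsilon\eta))$. The whole product is necessary.

**Theorem 4.** Let $\epsilon,\delta,\eta\le1/64$, $L\ge2$, $2\le|A|\le2^{|F|/8}$ and $2\log_2(L/\eta)\le n\le|F|/16$. Every $\eta$-safe, $(\epsilon,\delta)$-complete learner for $\mathcal C_n$ needs $\Omega(\Lambda L/(\epsilon\eta))$ demonstrations, however many rehearsals it makes.

We construct $\Omega(\Lambda L/\eta)$ states, called cells, and make a random half of them suspect. Each possible real model raises an alarm at a small share of the suspect cells. With few demonstrations, a complete learner must allow probing at most cells, suspect or not. The planner then probes $\Omega(L)$ cells in one plan.

*Proof.* Let $K\ge2$ be the largest power of two with $2K-2\le L$. Let $k$ be the largest power of two with $k\le1/(64\eta)$. Then $Kk=\Theta(L/\eta)$ and $\log_2(Kk)\le\lfloor n/2\rfloor$. Put $j=\lfloor\log_2(|F|/4n)\rfloor\ge2$.

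**Fluents.** We use the following, and keep any remaining fluents false:

- a binary *selector* with $Kk$ values, whose lowest $\log_2K$ bits are the *clock*;
- an *address* of $\lceil\log_2|A|\rceil$ bits, and a fluent *done*;
- $\lfloor|F|/4\rfloor$ *alarms*;
- $\lceil n/2\rceil$ blocks of *flags*, each with one flag for every subset $X\subseteq\{1,\dots,j\}$.

There are at most $|F|/4$ flags, so the total is at most $|F|$.

**Actions.** We first define a model $M_\circ$ that raises no alarms. The action *tick* adds one to the clock modulo $K$ and makes *done* false. Each clock bit is flipped when all lower bits are true, which takes one short conjunctive effect per literal. Every other action $a$ is a *probe*. It requires that the address equal $a$ and that *done* be false, and it makes *done* true.

**Cells.** A *site* $y=(a,g,b,i)$ consists of a probe $a$, an alarm $g$, a block $b$ and an index $i\le j$. It describes the following assignment. The address is $a$, and every alarm except $g$ is true. All flags outside block $b$ are true. Flag $X$ of block $b$ is true exactly when $i\in X$.

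A *cell* $u=(v,y)$ is a selector value together with a site. The set $U$ of cells has size $\Omega(\Lambda L/\eta)$. Let $s_u$ and $s'_u$ be the states of cell $u$ with *done* false and true, respectively. Ticks partition $U$ into cycles of length $K$. Write $u^+$ and $u^-$ for the next and previous cells on the cycle of $u$.

**Real models.** For $\sigma\in\{0,1\}^U$ and a selector value $v$, obtain $M_{\sigma,v}$ from $M_\circ$ by adding one effect for each probe $a$ and alarm $g$. Its result is $g$. Its antecedent requires that the selector equal $v$ and that, in each block $b$, the flag
$$X_b=\{i:\sigma_{(v,(a,g,b,i))}=0\}$$
be true. This antecedent has at most $n$ literals, so $M_{\sigma,v}\in\mathcal C_n$. In this model, a probe at cell $u$ turns on the missing alarm exactly when $u$ has selector value $v$ and $\sigma_u=0$.

**Problems.** The problem $P_u$ starts in $s'_{u^+}$ and has the goal state $s'_u$. Its standard solution consists of $K-1$ ticks and one probe. Let $\mathcal Q$ be uniform on these problems.

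The distribution $\mathcal D_\sigma$ selects a uniform cell $u$ with probability $64\epsilon$. If $\sigma_u=1$, it outputs $P_u$ with its standard solution. In all other cases it outputs a fixed problem with an empty goal and an empty plan. These demonstrations are real under $M_{\sigma,v}$ for every $v$.

**The planner.** Call $u$ *good* for a model $N$ if some solution of $P_u$ is admitted by both $N$ and $M_\circ$. Alarms cannot be turned off, so $u$ is good whenever $N$ covers $P_u$. Every such solution starts with the tick from $s'_{u^+}$ and ends with the probe from $s_u$. For every cell $x\notin\{u,u^+\}$ on the cycle, it passes from $s_x$ to $s_{x^+}$, either by a tick or by a probe and a tick.

If $x$ and $x^-$ are both good, then $N$ admits the probe from $s_x$ and the tick from $s'_x$. These two steps can replace the passage at $x$. Hence, for good $u$, there is a solution of $P_u$ with the following properties. It has length at most $2K-2$ and is admitted by $N$ and $M_\circ$. It probes every cell $x\ne u^+$ of the cycle for which $x$ and $x^-$ are good.

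The planner returns this solution if $u$ is good, and nothing otherwise. Neither the planner nor $\mathcal Q$ depends on $\sigma$ or $v$.

**Most cells are good.** Suppose $m\le|U|/(1024\epsilon)$, and draw $\sigma$ and $v$ uniformly. Let $N$ be the learned model and $O$ the set of cells selected while generating the demonstrations. Given $N$ and $O$, the bits of $\sigma$ outside $O$ are fair coins. Also, $v$ is independent of $(\sigma,O,N)$.

For an independent uniform cell $u$, we have $\Pr[u\in O]\le1/16$. Completeness gives
$$\Pr[u\text{ is not good},\ \sigma_u=1]\le\tfrac1{64}+\delta\le\tfrac1{32}.$$
Therefore $\Pr[u\text{ is not good},\ u\notin O]\le1/16$, and
$$\Pr[u\text{ is not good}]\le\tfrac18.\tag{1}$$

**Failure.** Deploy $N$ on $P_u$. With probability $1/k$, the cell $x$ with selector value $v$ and the site of $u$ lies on the cycle of $u$. Condition on this event. Each of $u$, $x$ and $x^-$ is then uniform on $U$, and $x$ is uniform on the cycle of $u$.

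By (1), the probability that all three are good, $x\ne u^+$ and $x\notin O$ is at least
$$1-\tfrac38-\tfrac1K-\tfrac1{16}\ge\tfrac1{16}.$$
Given this, $\sigma_x=0$ with probability $1/2$. The returned trajectory then probes $x$ and wrongly predicts that the alarm stays off. The failure probability is thus at least $1/(32k)\ge2\eta$. Some fixed pair $(\sigma,v)$ does at least as badly as this average, contradicting $\eta$-safety. ∎

The same construction shows that tolerating failures is not enough by itself.

**Corollary 1.** Under the hypotheses of Theorem 4, a learner that makes no rehearsals needs $\Omega(2^{n/2}\Lambda/\epsilon)$ demonstrations.

*Proof.* Use $K=2$ and $2^{\lfloor n/2\rfloor}$ selector values. If $m\le|U|/(1024\epsilon)$, then (1) gives
$$\Pr[u\text{ is good},\ \sigma_u=0]\ge\tfrac12\left(1-\tfrac18-\tfrac1{16}\right)>\tfrac13.\tag{2}$$
Fix $\sigma$ and $u=(v,y)$ such that $\sigma_u=0$ and $u$ is good with probability above $1/3$. The learner's output does not depend on $\mathcal Q$, so we may concentrate $\mathcal Q$ on $P_u$. Under $M_{\sigma,v}$, the planner then fails with probability above $1/3$. ∎

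## 5 Learning Without a SAT Oracle

Conditional-SAM lists every candidate antecedent, which takes time $2^{\Theta(|F|)}$ when antecedents are unbounded. We replace this list by a numerical score. Let $\rho=\log_2(2|A||F|L/\eta)$.

**Theorem 5.** There is an $\eta$-safe, $(\epsilon,\delta)$-complete learner for $\mathcal C_n$ whose running time, number of demonstrations and number of rehearsals are at most
$$\exp\!\Big(O\big(\min\{n^{1/2},|F|^{1/3}\}\,\rho^2\big)\Big)\cdot\mathrm{poly}\big(1/\epsilon,\log(2/\delta)\big).$$
The planner's own running time is not counted.

### Scored Models

Let $\mathrm{pre}(a)$ be the set of literals true in all demonstrated states where $a$ was applied. For $e=(a,l)$, let $\mathrm{Ante}_e$ be the set of literals true in all demonstrated states from which $a$ changed $l$ from false to true. If there are no such states, the set in question contains all $2|F|$ literals and is unsatisfiable.

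Put $J=L|F|$ and $\gamma=\eta/(5J)$. Given a score function $p(e,s)$, the *scored model* gives action $a$ the effects $(\mathrm{Ante}_{(a,l)},l)$ and the precondition
$$\mathrm{pre}(a)\ \wedge\ \bigwedge_l\Big(l\ \vee\ \mathrm{Ante}_{(a,l)}\ \vee\ \big[\,p((a,l),s)\le2\gamma\,\big]\Big).$$
This follows the form of Conditional-SAM's precondition, with the score test in place of its test that no candidate antecedent holds.

A *claim* of a transition $\langle s,a,s'\rangle$ is a pair $(e,s)$, where $e=(a,l)$ and $l$ is false in both $s$ and $s'$. The claim is *false* if $M^*$ has an effect for $e$ whose antecedent $c_e$ holds in $s$. Otherwise it is *true*. A trajectory has at most $J$ claims, counted with multiplicity. All demonstrated claims are true.

**Lemma 3.**

(a) If a scored model admits a trajectory, then its claims have score at most $2\gamma$. If those claims are true, the trajectory is real.

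(b) If all demonstrated claims have score at most $2\gamma$, the scored model is consistent.

*Proof.* The real precondition is contained in $\mathrm{pre}(a)$. If $\mathrm{Ante}_e$ is satisfiable, then the effect for $e$ has been observed and $c_e\subseteq\mathrm{Ante}_e$. So every allowed action is really applicable, and every predicted change really occurs. Each remaining prediction is a claim, and the precondition bounds its score. This proves (a).

In a demonstrated transition, $\mathrm{pre}(a)$ holds. For $l$ false in $s$, the set $\mathrm{Ante}_{(a,l)}$ holds exactly when $l$ changes. If $l$ does not change, the score test passes by assumption. This proves (b). ∎

### Features and Algorithm

A conjunction is easy to approximate on states that violate few of its literals. We use *gates* to recognize such states. Fix an integer $1\le r\le|F|$. For a set $S$ of states, let $C_S$ be the set of literals true in all of them, so that $C_\emptyset$ contains all literals. Let $G_S(s)=1$ if $s$ falsifies at most $r$ literals of $C_S$, and let $G_S(s)=0$ otherwise.

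Set
$$\kappa=\lfloor2|F|/r\rfloor,\qquad \Delta=2\Big\lceil\sqrt{\min\{r,n\}}\,\Big\rceil\,\big\lceil\log_4(1/\gamma)\big\rceil,\qquad E=\lceil8|A||F|\kappa/\eta\rceil.$$

The algorithm runs for $E$ epochs and keeps a *pool* of at most $E(L+1)$ states. For $X\subseteq F$, let $\chi_X(s)\in\{-1,1\}$ be the parity of the fluents in $X$. The feature vector $\phi(e,s)$ has the coordinate
$$\mathbf 1[e'=e]\;G_S(s)\;\chi_X(s)$$
for each pair $e'$, each subset $S$ of the pool with $|S|\le\kappa$, and each $X$ with $|X|\le\Delta$. The number of coordinates, and hence $\|\phi\|^2$, is at most
$$\Gamma=2|A||F|\,\big(E(L+1)+1\big)^\kappa\,(|F|+1)^\Delta.$$
Finally, set
$$W=2|A||F|(4|F|)^{2\Delta},\qquad\lambda=\frac{\gamma}{J\Gamma},\qquad T=\left\lceil\frac{2W}{\lambda\eta}\right\rceil.$$

> **Algorithm 2**
>
> Start with an empty pool. In each of $E$ epochs:
>
> 1. Set $w=0$. The score is $p(e,s)=\langle w,\phi(e,s)\rangle$.
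> 2. Repeat $T$ times:
>    - *Correct.* While some demonstrated claim $x$ has score above $2\gamma$, subtract $\lambda\phi(x)$ from $w$.
>    - *Rehearse* the scored model. Add $\lambda\sum_x\phi(x)$ to $w$, where $x$ ranges over the claims of the returned trajectory, if there is one.
> 3. Choose one of these $T$ rehearsals uniformly. Add the states of its trajectory, if there is one, to the pool.
>
> Return one of the $ET$ rehearsed models uniformly at random.

The proof separates two kinds of false claims. Those inside a suitable gate are controlled by the updates to $w$. Those outside it can be frequent only in a few epochs, because sampling one makes a much better gate available.

*Proof of Theorem 5.* For the analysis only, maintain for each real effect $e$ a subset $S_e$ of the pool whose states satisfy $c_e$. Thus $c_e\subseteq C_{S_e}$. Initially $S_e=\emptyset$. During an epoch, call a false claim $(e,s)$ *near* if $G_{S_e}(s)=1$, and *far* otherwise.

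**Far claims.** If the trajectory chosen in step 3 has a far claim, take one such claim $(e,s)$ and add $s$ to $S_e$. The state $s$ satisfies $c_e$, because the claim is false. The addition removes more than $r$ literals from $C_{S_e}$. Hence $|S_e|\le\kappa$ at all times, and there are at most $2|A||F|\kappa$ additions in total.

Given the rehearsals of an epoch, the probability of an addition equals the fraction of them that have a far claim. The expected fraction of all $ET$ rehearsals with a far claim is therefore at most $2|A||F|\kappa/E\le\eta/4$.

**A comparison vector.** Put $r'=\min\{r,n\}$, and let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $h=\lceil\sqrt{r'}\rceil$. It satisfies $|\mathrm{Ch}|\le1$ on $[-1,1]$ and $\mathrm{Ch}(1+1/r')\ge1+h^2/r'\ge2$. For $|x|\ge1$ it satisfies $|\mathrm{Ch}(x)|\le(2|x|)^h$. Define
$$q(i)=\left(\frac{\mathrm{Ch}\big(1+(1-i)/r'\big)}{\mathrm{Ch}(1+1/r')}\right)^{2\lceil\log_4(1/\gamma)\rceil}.$$
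This polynomial has degree $\Delta$, is nonnegative, and has $q(0)=1$. It is at most $\gamma$ on $\{1,\dots,r'\}$ and at most $(4|F|)^\Delta$ on $\{0,\dots,n\}$.

Let $i_e(s)$ be the number of literals of $c_e$ that are false in $s$. In a given epoch, define
$$p^*(e,s)=G_{S_e}(s)\,q(i_e(s)),$$
with $p^*(e,s)=0$ if $M^*$ has no effect for $e$. When $G_{S_e}(s)=1$, we have $i_e(s)\le r'$. Thus $p^*$ is nonnegative, is at most $\gamma$ on true claims, and equals 1 on near claims.

The function $q(i_e(s))$ has degree at most $\Delta$ in the fluents. Expanding it in parities gives $p^*=\langle w^*,\phi\rangle$ for some $w^*$. By Parseval's identity, $\|w^*\|^2\le W$.

**Near claims.** We follow $\|w-w^*\|^2$ through the epoch. It starts at no more than $W$. A correction concerns a true claim with score above $2\gamma$, so it changes this quantity by at most
$$-2\lambda\gamma+\lambda^2\Gamma\le-\lambda\gamma.$$
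For a rehearsal, let $b=1$ if its trajectory has a near claim, and $b=0$ otherwise. By Lemma 3(a), the scores of its claims sum to at most $2\gamma J$. Their values under $p^*$ sum to at least $b$. The change is therefore at most
$$2\lambda(2\gamma J-b)+\lambda^2J^2\Gamma=\lambda(\eta-2b).$$
Since the quantity is never negative, at every point of the epoch
$$\gamma\cdot\#\{\text{corrections}\}+2\cdot\#\{\text{rehearsals with a near claim}\}\le\frac W\lambda+\eta T\le\tfrac32\eta T.\tag{3}$$
So the correction loop terminates, and at most a $3\eta/4$ fraction of the rehearsals have a near claim. Together with the bound on far claims, Lemmas 3(a) and 1 give $\eta$-safety.

**Completeness.** By (3), an epoch has at most $8JT$ corrections. Every coordinate of $w/\lambda$ is thus an integer of absolute value at most $9JT$. A rehearsed model is specified by these integers, the pool, and the sets $\mathrm{pre}(a)$ and $\mathrm{Ante}_e$. This takes $B'=\mathrm{poly}(\Gamma,\log T)$ bits, independently of $m$.

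By Lemma 3(b), every rehearsed model is consistent. Take $m=\lceil(B'+\ln(1/\delta))/\epsilon\rceil$. By a union bound over all $2^{B'}$ specifications, with probability at least $1-\delta$ no consistent one rejects more than an $\epsilon$ fraction of $\mathcal D$.

**Cost.** The running time, including writing the score tests as ADL formulas, is polynomial in $\Gamma$, $T$ and $m$. Both $\log\Gamma$ and $\log T$ are $O((\kappa+\Delta)\rho)$. This is $O(n^{1/2}\rho^2)$ for $r=|F|$, and $O(|F|^{1/3}\rho^2)$ for $r=\lceil|F|^{2/3}\rceil$. Use the better choice. ∎

### A Barrier to Faster Learning

**Theorem 6.** Let $|A|=L=1$, $\epsilon=\delta=\alpha/8$ and $\eta=\alpha/(4\nu)$. Suppose an $\eta$-safe, $(\epsilon,\delta)$-complete learner for $\mathcal C_n$ runs in time $\tau$, and its output can be evaluated in time $\tau$. Then DNF formulas with $\nu$ terms of width at most $n$ over $|F|-2$ variables can be learned to expected error $\alpha$, under every distribution, in time $\mathrm{poly}(\tau,|F|,1/\alpha)$.

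*Proof.* Draw $O((\tau+\log(1/\alpha))/\alpha)$ labeled examples. If some label occurs fewer than $\tau$ times, predict the other label everywhere. By the Chernoff bound, this case contributes at most $\alpha/2$ to the expected error. Otherwise we have $\tau$ independent examples of each label.

Use the variables as fluents, together with *done* and an alarm $g$. For each term $c$ of the target, let $M_c$ be the model whose single action makes *done* true and has the effect $(c,g)$. For an example $x$, the problem $P_x$ starts in $x$ with *done* and $g$ false. Its goal is $\textit{done}\wedge\neg g$. Let $z_x$ be the one-step solution that changes only *done*.

Let $\mathcal D$ output $(P_x,z_x)$ for a random negative example. Let $\mathcal Q$ output $P_x$ for a random positive example. The planner returns $z_x$ if it is admitted, and nothing otherwise. We can simulate all of this, and the simulation is valid with any $M_c$ as the real model.

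Predict that $x$ is negative exactly when the learned model admits $z_x$. By completeness, the expected error on negative examples is at most $\epsilon+\delta=\alpha/4$. By safety under $M_c$, the probability that a positive example satisfies $c$ and is misclassified is at most $\eta$. Summing over the terms bounds the error on positive examples by $\nu\eta=\alpha/4$. ∎

Klivans and Servedio (2004) learn polynomial-size DNF formulas in time $\exp(\tilde O(\min\{n^{1/2},|F|^{1/3}\}))$. Lowering either exponent in Theorem 5 would lower it there too. A polynomial-time learner for unbounded $n$ would contradict the assumption on refuting random satisfiability instances under which Daniely and Shalev-Shwartz (2016) prove DNF learning hard.

## 6 Learning Lifted and Numeric Action Models

The proofs of Theorems 1 and 3 use only the finiteness of $\mathcal H$. They therefore apply to all lifted domains describable in $B$ bits, with the object set regarded as part of the state. Nested quantifiers, equality, type hierarchies and disjunctive antecedents need no special treatment. The bound $O(L(B+\log(1/\delta))/(\epsilon\eta))$ does not depend on the number of objects.

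Numeric domains with unrestricted rational coefficients form infinite classes. Exactly safe learning is already impossible for linear preconditions in two variables (Mordoch, Juba and Stern 2023). Safety for the planner remains attainable.

**Theorem 7.** Let the state space be countable and $A$ finite. Suppose the sets of transitions admitted by the models of $\mathcal H$ have VC dimension $d$, with $1\le d<\infty$. There is an $\eta$-safe, $(\epsilon,\delta)$-complete learner that uses $\tilde O\big((dL/\eta+\log(1/\delta))/\epsilon\big)$ demonstrations and $\mathrm{poly}(d,L,\log(2|A|),1/\eta)$ rehearsals.

*Proof.* We use two standard facts about a set family of VC dimension $D$ (Blumer et al. 1989). It has at most $(j+1)^D$ traces on any $j$ points. Also, with probability $1-\beta$, a sample of $O((D\log(2/\alpha)+\log(2/\beta))/\alpha)$ independent points meets every member of probability above $\alpha$.

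**Completeness.** Let $k=\lceil1/\theta\rceil$. For any $k+1$ models, consider the set of trajectories that at least one of them rejects. These sets have at most $(jL+1)^{d(k+1)}$ traces on $j$ trajectories, so their VC dimension is $O(dk\log(dkL))$. With the stated sample size, with probability $1-\delta$, every such set formed from consistent models has probability at most $\epsilon/2$.

Take any weights $w$ on finitely many consistent models. Draw $k$ models in proportion to $w$, and add $M_0$. A trajectory rejected by $N_w$ is rejected by one of these models with probability at least $1-(1-\theta)^k>1/2$. Averaging over the draw shows that $N_w$ rejects at most an $\epsilon$ fraction of $\mathcal D$.

**Safety.** Fix a consistent $M_0$. Let $Z(P)$ be the set of transitions on trajectories of $M_0$ that start in the initial state of $P$. Then $|Z(P)|\le b:=(|A|+1)^L$. Let $X_M$ be the set of problems $P$ for which $M$ and $M^*$ disagree about some transition in $Z(P)$. These sets have at most $(jb+1)^d$ traces on $j$ problems, so their VC dimension is $O(d\log(2db))$.

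Use preliminary rehearsals to draw problems $P_1,\dots,P_j$, with $j$ large enough for $\alpha=\beta=\eta/8$. Let $V$ contain one consistent model for each trace that consistent models have on $\bigcup_iZ(P_i)$. Then $|V|\le(jb+1)^d$. Run Algorithm 1 with this $V$ and $M_0$.

Let $M'\in V$ have the same trace as $M^*$. No $P_i$ lies in $X_{M'}$, so $\mathbb E[\mathcal Q(X_{M'})]\le\eta/4$. If a returned trajectory is not real, then either $M'$ rejects it or its problem lies in $X_{M'}$. By Lemmas 2 and 1, the failure probability is at most $3\eta/4+\eta/4$. ∎

Suppose a model has $p$ numeric parameters, and a transition can be checked with $t$ arithmetic operations and comparisons. Then $d=O(pt)$ (Goldberg and Jerrum 1995). Theorem 7 thus gives polynomial sample complexity for numeric preconditions, antecedents and effects.

## 7 Removing the Horizon and the Intermediate States

The factor $L$ in Theorem 4 arises because an action model cannot remember the risk that a plan has already taken. We now allow the learned domain to have auxiliary fluents. These are ignored when trajectories are compared with $M^*$.

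**Theorem 8.** Allow auxiliary fluents, and let $\mathcal H$ be finite.

(a) There is an $\eta$-safe, $(\epsilon,\delta)$-complete learner that uses $\lceil\frac7{\epsilon\eta}\ln\frac{|\mathcal H|}\delta\rceil$ demonstrations.

(b) Under the hypotheses of Theorem 4, $\Omega(\Lambda/(\epsilon\eta))$ demonstrations are necessary for $\mathcal C_n$.

(c) The bound in (a) also holds when a demonstration shows only the problem and the action sequence. In this case each problem is translated along with the domain, and failure means that the returned action sequence is invalid for the original problem.

*Proof.* (a) Admit a trajectory of $M_0$ if at most an $\eta/6$ fraction of the weight rejects it. To encode this rule, add an initially false fluent $o_M$ for each $M\in V$. A conditional effect sets $o_M$ when $M$ rejects the current transition. The precondition requires that the models marked after the step carry at most an $\eta/6$ fraction of the weight. Lemmas 1 and 2 apply unchanged. The proof of Theorem 3 applies with $\theta=\eta/6$ and $\xi=\epsilon\eta/7$.

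(b) Use the construction of Theorem 4 with $K=2$. For good $u$, let the planner return any solution admitted by both $N$ and $M_\circ$. Every such solution probes $u$. The derivations of (1) and (2) did not use the form of $N$. The selector of $u$ equals $v$ with probability $1/(2k)$, independently of the event in (2). So if $m\le|U|/(1024\epsilon)$, the failure probability exceeds $1/(6k)>\eta$.

(c) Say that $M$ rejects a problem and action sequence if the sequence is invalid for the problem under $M$. Let $V$ consist of the models that reject no demonstration. Admit a pair if at most an $\eta/6$ fraction of the weight rejects it. The arguments of (a) apply without $M_0$.

For the encoding, keep one copy of the state for each $M\in V$, initialized from the problem. Also keep a flag for each copy that records a violated precondition. The new goal requires that copies carrying at least a $1-\eta/6$ fraction of the weight be unflagged and satisfy the original goal. ∎

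## 8 Related Work

Stern and Juba (2017) introduced safe action model learning, and Juba, Le and Stern (2021) extended it to lifted domains. Aineto and Scala (2024) describe it through version spaces. The closest work is Mordoch et al. (2024). The sites in Theorem 4 adapt their device of leaving a single forbidden fluent false, and Section 5 reuses the form of their preconditions. Jewett, Solow and Saisubramanian (2026) learn conditional and quantified effects by executing exploratory actions, which our learners never do.

Goldwasser et al. (2020) introduced PQ learning, in which a classifier may abstain on inputs from a shifted test distribution. Goel, Pei and Wang (2026) extend it to imitation learning. They use committees of consistent hypotheses obtained by no-regret play, and their trade-off has the same form as Theorem 8(a). In that line of work, the test inputs are fixed before the abstention rule is chosen. Here the planner chooses them after seeing the rule. Theorem 6 adapts an argument of Kalai and Kanade (2021), who relate PQ learning to reliable learning and to DNF.

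Raising the weight of the hypotheses under which one's own answer would be wrong is an idea of Joshi et al. (2025), related to the method of Syed and Schapire (2007). Algorithm 1 uses their update. These methods, like pessimistic offline reinforcement learning (Uehara and Sun 2022), choose the answer or policy themselves and compete with the demonstrator on its own distribution. We deliver a domain to a planner that we do not control, on an arbitrary problem distribution. Theorem 4 determines what this costs.

Chebyshev approximation of conjunctions is the basis of Klivans and Servedio (2004) and is used for reliable learning by Kanade and Thaler (2014). The split into near and far states follows the agnostic learner for disjunctions of Diakonikolas, Kane and Ren (2025). Their examples are labeled and come from a fixed distribution. Algorithm 2 makes the split work for unlabeled examples that an adversary chooses in response to the current model.

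## 9 Conclusions and Future Work

The exponential sample complexity of safely learning conditional effects comes from protecting all plans at once. If the learner can rehearse the planner and a failure probability $\eta$ is acceptable, polynomially many demonstrations suffice for unrestricted conditional effects. For conjunctive antecedents, we determined the required number up to a constant factor.

The guarantee is weaker than exact safety. It averages over problems and over the learner's random choices, and Theorem 4 shows that its linear cost in $1/\eta$ is unavoidable. Algorithm 2 saves time at the price of more demonstrations, and we do not know whether polynomial sample complexity and subexponential time can be achieved together without an oracle. We have run no experiments. How existing planners cope with voted preconditions remains to be measured.
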